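# Discovering Every Permutation Symmetry from Ties

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to identify the unknown group $G\le S_n$ of coordinate permutations that leave a function invariant. Karjol et al. (2024) search three families of subgroups with a bandit and observe that $O(n)$ training runs suffice. We give a polynomial-time query algorithm for all subgroups, which works by finding arms with equal scores. If $G$ has $d$ generators, it finds $G$ after

$$O\big(\min\{(d+\log n)\,n\log n,\ n^2/\log n\}\big)$$

queries in expectation. The queries may be exact training losses, in which case the result holds for every analytic target. They may also be values of the target at inputs with repeated coordinates. The result then holds for every invariant target after a small random perturbation, and inverse-polynomial precision suffices. For function values, we prove that $n^2/\log n$ is optimal and that exponentially many queries are needed if the queried grid points must have distinct coordinates.

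## 1 Introduction

Many learning problems have a target that is unchanged when certain input variables are exchanged. Known exchanges can be built into the model, which saves data and parameters. Often they are not known. A molecular simulator, for instance, may accept a list of coordinates without saying which atoms are interchangeable or which of them form a ring.

Karjol et al. (2024) treat this as a bandit problem. An arm is a pair of selection matrices in a common architecture, and pulling it means training the remaining network and observing the loss. Their candidates are the symmetric, dihedral and cyclic groups on one subset of the coordinates, with the cyclic order fixed. Their experiments succeed within $O(n)$ pulls, while their guarantee assumes that rewards are linear in the arm features. This leaves open whether few training runs can provably identify a symmetry, and whether the search can extend to all $2^{\Theta(n^2)}$ subgroups of $S_n$ (Pyber, 1993).

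We answer both questions for exact losses. If the target is $G$-invariant, then so is the loss as a function of the selection matrix. A tie between two poor arms therefore carries information about $G$. A selector with many equal entries specifies only part of a permutation, and a tie tells us whether that part extends to a symmetry. The same reasoning applies to the target itself on inputs with equal coordinates, which is the null set that Karjol et al. remove from their domain.

### 1.1 Contributions

- We construct training runs, within the architecture of Karjol et al., whose losses determine the symmetry group of **every analytic target** (Theorem 1).
- We show that a randomly perturbed invariant target reveals its group through its own values, read to inverse-polynomial precision (Theorem 2 and Corollary 1).
- We recover **any subgroup of $S_n$** from either source. The algorithm uses $O(n\log^2 n)$ queries for groups with boundedly many generators and $O(n^2/\log n)$ queries for all groups (Theorem 3).
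- For function values, we prove that the worst-case bound is **optimal**, and that the bound for $d$ generators is optimal up to logarithmic factors (Theorem 4). We also give exponential lower bounds for search without repeated coordinates and for noisy bandits over subgroups (Theorem 5).

### 1.2 Related Work

#### 1.2.1 Group Equivariance

Invariant models for a known group were developed by Cohen and Welling (2016), Zaheer et al. (2017) and Kicki et al. (2020). Max filters (Cahill et al., 2022) and analytic features with random parameters (Amir et al., 2023) separate orbits. We use both devices when the group is unknown.

#### 1.2.2 Discrete Groups

Given a test for equivalence of colorings, the methods of Sims (1970) and Mathon (1979) recover a permutation group with $O(n^3)$ tests. Theorems 1 and 2 supply such a test in a learning problem, and Theorems 3 and 4 determine the number of queries required. Anders and Schweitzer (2021) study randomized search for automorphisms in a different model, based on search trees. The usual hidden subgroup problem needs exponentially many classical queries (Simon, 1997).

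Our proofs borrow table lookup from Arlazarov et al. (1970) and random merging of orbits from Babai et al. (1995). They also use the isolation argument of Mulmuley et al. (1987), in the form developed by Klivans and Spielman (2001) and Beier and Vöcking (2006).

#### 1.2.3 Automatic Symmetry Discovery

Karjol et al. (2023, 2024) consider special families of subgroups. Soleymani et al. (2026) and Tahmasebi and Weber (2026) recover a hidden subgroup from passive data by sampling a known ambient group. Their running times are polynomial in the index, which is $(n-1)!$ for a hidden $n$-cycle. Our access to the target is stronger than theirs, and our cost does not depend on the index. Brysiewicz and Kim (2026) recover a group from corrupted samples of its elements. Worst-case hardness results appear in Ensign et al. (2020) and Hagemeyer (2022).

## 2 Proposed Method

### 2.1 Mathematical Preliminaries

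Throughout, $n\ge4$ and $\log$ has base two. Permutations act on vectors by $(gx)_{g(i)}=x_i$, and $\operatorname{Aut}(f)=\{g\in S_n:f\circ g=f\}$. For $I\subseteq[n]$ with $|I|\ge2$, we write $\mathbb Z_I\le D_I\le S_I$ for the cyclic, dihedral and symmetric groups on $I$, taken in increasing order.

**Definition 2.1.** Let $\Gamma=\{1/n,2/n,\dots,1\}^n$. A *score* $F:\Gamma\to\mathbb R$ *resolves* $G\le S_n$ if, for all $w\in\Gamma$ and $\pi\in S_n$,

$$F(\pi w)=F(w)\iff \pi w\in Gw .$$

Taking $w$ with distinct entries shows that a score resolves at most one group.

**Definition 2.2.** A *coloring* is a map $c$ from $[n]$ to an ordered set. Put $gc=c\circ g^{-1}$, and write $c\sim c'$ if $gc=c'$ for some $g\in G$. For distinct points $a_1,\dots,a_k$, the coloring $c[a_1,\dots,a_k]$ appends the mark $j$ to the color of $a_j$ and the mark $0$ to the color of every other point.

To *query* $c$, replace its $j$-th smallest color by $j/n$ and evaluate $F$. The *label* of $c$ is this value together with the multiset of its colors. If $F$ resolves $G$, two colorings have the same label exactly when they are equivalent.

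For a $G$-invariant partition $\mathcal P$, let $G^{\mathcal P}$ be the group induced on its parts. A coloring of the parts is also a coloring of $[n]$, so labels are available for $G^{\mathcal P}$ as well.

### 2.2 Problem statement

Given query access to a score that resolves an unknown $G\le S_n$, we want generators of $G$. We consider two kinds of query.

- A *training run* returns the least population loss of a model with fixed selection matrices. Here $x$ is uniform on $[0,1]^n$ and $y=f(x)+\varepsilon$, with independent centered sub-Gaussian noise $\varepsilon$.
- An *evaluation* returns $f(w)$ at a chosen point $w$.

### 2.3 Proposed framework

We first obtain resolving scores from training runs. With its first selection matrix equal to the identity, the architecture of Karjol et al. (2024) is $x\mapsto\phi(M_2\rho(x))$. The rows of $\rho(x)$ are all pairs $(x_i,x_j)$, and $\phi$ is invariant under permutations of rows. For $w\in\Gamma$, put

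$$t_w(x)=\langle w,x\rangle/\|w\|_1 .$$

The pairs $(x_i,t_w(x))$ and $(t_w(x),t_w(x))$ are convex combinations of rows of $\rho(x)$, so a real matrix $M_2$ can produce them. Unused rows are set to zero.

**Theorem 1 (Training losses resolve the symmetry).**

a) *Let $M_2$ produce the rows $(x_i,t_w(x))$ for $i\in[n]$. Draw independent standard Gaussians $\lambda,\tau,\theta_1,\dots,\theta_n$ once, and set*

$$\phi=b+\sum_{\text{rows }(s,t)}\Big(\tau t+\sum_{k=1}^n\theta_ks^k\Big).$$

*Let $F(w)$ be the loss after training the bias $b$ under the convex loss $e^{\lambda r}-\lambda r-1$, where $r=y-\phi$. For every $f$ that is real analytic on a neighborhood of the cube, $F$ resolves $\operatorname{Aut}(f)$ almost surely.*

b) *Let $M_2$ produce the single row $(t_w(x),t_w(x))$, and let $F(w)$ be the squared loss after training over all $\phi$. For every $G\le S_n$, the score $F$ resolves $G$ for an open dense set of $G$-invariant targets in $L^2$.*

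*Proof. (Sketch)* In (a), the loss is governed by the moment generating function of the target, the power sums of $x$ and $t_w(x)$. Their joint law determines the orbit of $w$. In (b), an unwanted tie forces the target to lie on a proper quadric.

The target can also serve as its own score.

**Theorem 2 (Function values resolve the symmetry).** *Let $G\le S_n$ and $h:[0,1]^n\to\mathbb R$ be arbitrary. Let $z\in\mathbb R^n$ have independent coordinates with densities at most $\kappa$, and put*

$$f_z(x)=\max_{g\in G}\big[h(gx)+\langle z,gx\rangle\big].$$

*If $w,w'\in\Gamma$ lie in different $G$-orbits, then*

$$\mathbb P\big[|f_z(w)-f_z(w')|\le\gamma\big]\le 2n^3\kappa\gamma .$$

*In particular, $f_z$ resolves $G$ almost surely.*

*Proof. (Sketch)* A random linear term isolates the maximizer over $Gw\cup Gw'$, and this maximizer belongs to only one of the two orbits.

**Remark 1.** Theorem 2 covers any network with a random linear skip connection that is max-pooled over $G$. If $h$ is already $G$-invariant, then $|f_z-h|\le\|z\|_1$ on the cube. The theorem therefore applies to an arbitrarily small perturbation of any invariant target.

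### 2.4 Optimization for discovering symmetries

The basic step turns an equivalence of colorings into an explicit symmetry.

> **Algorithm 1: Matching equivalent colorings $c\sim c'$**
>
> List the points in a fixed order for $c$ and in a uniformly random order for $c'$. Repeat the following round until every color class is a single point.
>
> 1. For each class $\{a_1,\dots,a_r\}$ that $c$ has at the start of the round, with $r\ge2$, let $\{b_1,\dots,b_r\}$ be the class of the same color in $c'$.
> 2. Go through all these pairs $(a_i,b_i)$. Whenever $c[a_i]\sim c'[b_i]$, replace $(c,c')$ by $(c[a_i],c'[b_i])$.
> 3. Query $c[a]$ and $c'[b]$ for all points in classes of size at least two. Split the classes by label, giving equal labels the same new color on both sides.
>
> Return the permutation that carries $c$ to $c'$.

**Lemma 1.** *If all classes have size at most $m$, Algorithm 1 makes at most $4n\log m$ queries and returns a uniform element of $\{g\in G:gc=c'\}$.*

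Applied to the constant coloring, the algorithm samples a uniform element of $G$. The next lemma tells us when to stop sampling.

**Lemma 2.** *Given generators of $H\le G$, at most $2n$ queries decide whether $H=G$.*

These lemmas lead to our main result.

**Theorem 3 (Discovery of any subgroup).** *There is a randomized algorithm that, given a score resolving an unknown $G\le S_n$, returns generators of $G$ and never errs. It runs in expected polynomial time and uses answers only through equality tests. Its expected number of queries is at most*

$$q=O\big(\min\{(d+\log n)\,n\log n,\ n^2/\log n\}\big),$$

*where $d$ is the least number of generators of $G$. It does not need to know $d$.*

*Proof. (Sketch)* The first bound comes from sampling until Lemma 2 accepts. For the second, we learn the action of $G$ on blocks of size at most $s$, halving $s$ at each stage. This action needs only $O((n/s)\log 2s)$ generators, so stages with large blocks are cheap. With small blocks, a table shared by all samples lets one query determine the images of many points.

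**Corollary 1.**

a) *For every analytic target $f$, the group $\operatorname{Aut}(f)$ is found almost surely from an expected $q$ exact training runs.*

b) *For the target $f_z$ of Theorem 2, the group $G$ is found with probability at least $1-\delta$ from $2q/\delta$ evaluations. Each may have an arbitrary error smaller than $\delta^3/(32\kappa n^3q^2)$.*

c) *Suppose a resolving score is observed with independent centered unit sub-Gaussian noise, and unequal scores of rearrangements differ by at least a known $\gamma\le1$. Repeating each query $O(\gamma^{-2}\log(n/\delta))$ times finds $G$ with probability at least $1-\delta$.*

No linearity of the rewards is assumed.

## 3 Discussion

We first show that the query bound cannot be improved in the worst case.

**Theorem 4 (Optimality).** *Let $1\le d\le n/4$. Suppose an algorithm finds $G$ with probability at least $1/2$ for every $d$-generator $G\le S_n$ and every smooth $G$-invariant target that resolves $G$. Then it needs $\Omega(dn/\log n)$ expected evaluations, even if these are exact and may be made anywhere in the cube.*

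*The same bound holds for queries of any kind if each answer has $O(\log n)$ bits, or if answers are only compared with one another.*

Taking $d=\lfloor n/4\rfloor$ shows that discovery from a resolving score has query complexity $\Theta(n^2/\log n)$. The next result shows that two natural restrictions make even the locally cyclic groups hard to find.

**Theorem 5 (Exponential lower bounds).** *Consider finding an unknown $G=\mathbb Z_I$ with probability at least $1/2$.*

a) *If a resolving score may be queried only at points of $\Gamma$ with distinct coordinates, $\Omega(2^{n/2})$ queries are necessary.*

b) *Suppose the arms are arbitrary subgroups $H\le S_n$, and a pull returns the least squared loss of an $H$-invariant model plus standard Gaussian noise. There is a family of smooth targets of unit norm for which $\Omega(2^n)$ pulls are necessary.*

**The original arms.** With exact losses and generic targets, ties give a linear bound for the arms that Karjol et al. use.

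**Proposition 1.** *Let $G$ be $\mathbb Z_I$, $D_I$ or $S_I$. For an open dense set of $G$-invariant targets in $L^2$, the exact squared losses of $n+3$ arms from these three families identify $G$.*

## 4 Limitations and Conclusion

Ties identify every permutation group with a subquadratic number of queries, and with a nearly linear number when the group has few generators.

The results on training runs count population losses. They do not give polynomial sample complexity for passive data, because the gaps between losses can be very small. Indeed, Corollary 1(a) applied to $\sum_{ij\in E}x_ix_j$ finds the automorphism group of a graph. Computing these losses accurately enough is therefore at least as hard as graph isomorphism. Polynomial precision is proved only for evaluations.

Our general algorithm uses real selection matrices, and we do not know whether polynomially many subgroup arms suffice. Theorem 4 does not cover arbitrary arithmetic on exact training losses. The work is theoretical, and we report no experiments.

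# Supplementary Materials

## 5 Appendix

Section 6 illustrates Algorithm 1, and Section 7 contains all proofs.

## 6 Illustration

Let $G=\langle(1\,3\,2\,4)\rangle$, which is outside the three families. Start from constant colorings, with the orders $1,2,3,4$ and $3,1,2,4$.

The first test finds $F(\frac12,\frac14,\frac14,\frac14)=F(\frac14,\frac14,\frac12,\frac14)$ and commits to $1\mapsto3$. The next three tests reject $2\mapsto1$, accept $3\mapsto2$ and reject $4\mapsto4$. Step 3 then pairs $2$ with $4$ and $4$ with $1$. The output is the generator of $G$.

## 7 Complete Proofs

We use the following published results. The last three depend on the classification of finite simple groups.

- **(F1)** Orbits, pointwise stabilizers, maximal chains of block systems and uniform random elements of a group given by generating permutations can be computed in polynomial time (Seress, 2003).
- **(F2)** If a nontrivial finite group $K$ has $d$ generators, the expected number of uniform elements needed to generate it is $O(d+\log\log|K|)$ (Lubotzky, 2002).
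- **(F3)** A primitive group of degree $m$ has composition length at most $\frac83\log m$ (Glasby et al., 2018).
- **(F4)** Every finite simple group has two generators (Aschbacher and Guralnick, 1984). Hence a group of composition length $\ell$ has $2\ell$ generators.

### 7.1 Proof of Theorem 1

The input distribution is exchangeable and $t_{gw}(gx)=t_w(x)$. Thus $F(gw)=F(w)$ whenever $g$ preserves $f$. It remains to exclude ties between the finitely many pairs $w,w'$ that are rearrangements of one another but lie in different orbits.

**Part (a).** Let $p_k(x)=\sum_i x_i^k$ and $p=(p_1,\dots,p_n)$. The residual at $b=0$ is

$$r_w=f+\varepsilon-\langle\theta,p\rangle-n\tau t_w .$$

Minimizing over $b$ gives

$$F(w)=\ln\mathbb E e^{\lambda r_w}-\lambda\,\mathbb E r_w .$$

The second term and the contribution of $\varepsilon$ are the same for $w$ and $w'$. Let $\Psi_w$ be the moment generating function of $(f,p,t_w)$. Then $F(w)=F(w')$ exactly when $\Psi_w$ and $\Psi_{w'}$ agree at $(\lambda,-\lambda\theta,-\lambda n\tau)$. This random point has a density and both functions are analytic, so it suffices to show $\Psi_w\ne\Psi_{w'}$.

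Otherwise $(f,p,t_w)$ and $(f,p,t_{w'})$ have the same law. That law is carried by the compact image of the cube under $(f,p,t_w)$. So for almost every $x$ there is an $x'$ in the cube with

$$f(x')=f(x),\qquad p(x')=p(x),\qquad \langle w,x'\rangle=\langle w',x\rangle .$$

The middle equation forces $x'=\pi x$ for some $\pi\in S_n$. One such $\pi$ works on a set of positive measure. Analyticity then gives $\pi\in\operatorname{Aut}(f)$ and $w'=\pi^{-1}w$, a contradiction.

**Part (b).** Let $E_w$ be the orthogonal projection of $L^2$ onto the functions of $\langle w,x\rangle$. Then

$$F(w')-F(w)=\|E_wf\|^2-\|E_{w'}f\|^2 .$$

The zero set of a nonzero continuous quadratic form is closed and nowhere dense. It therefore suffices to find one invariant $f$ on which this form is nonzero.

Distinct rearrangements of a positive vector are not parallel. For each $v\in(Gw\cup Gw')\setminus\{w\}$, choose $u_v$ orthogonal to $v$ but not to $w$. Put $D=\prod_v\partial_{u_v}$. Take a nonzero smooth bump $\psi\ge0$ supported in the open cube, and set

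$$f=\sum_{g\in G}(D\psi)\circ g .$$

Integration along lines parallel to $u_v$ shows that $D\psi$ is orthogonal to every function of $\langle v,x\rangle$. Hence $E_{w'}f=0$. Integration by parts gives

$$\int f(x)e^{\langle w,x\rangle}dx=\pm|G_w|\prod_v\langle u_v,w\rangle\int\psi(x)e^{\langle w,x\rangle}dx\ne0,$$

where $G_w$ is the stabilizer of $w$. So $E_wf\ne0$. ∎

### 7.2 Proof of Theorem 2

Fix $i$ and condition on all coordinates of $z$ except $z_i$. Group the points $v\in Gw\cup Gw'$ by the value of $v_i$. Within each group, the maximum of $h(v)+\langle z,v\rangle$ is an affine function of $z_i$. This gives at most $n$ lines whose slopes differ by at least $1/n$. Their upper envelope has fewer than $n$ corners.

Let $B_i$ be the event that a second line is within $\gamma$ of the highest line at $z_i$. These two lines then cross within distance $n\gamma$ of $z_i$, so the envelope has a corner within that distance. Thus $\mathbb P[B_i]\le2n^2\kappa\gamma$.

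The maximizers over $Gw$ and over $Gw'$ differ in some coordinate $i$, and one of them is a maximizer over the union. If their values differ by at most $\gamma$, then $B_i$ occurs. A union bound over $i$ proves the inequality. Letting $\gamma\to0$ proves the last claim. ∎

### 7.3 Proof of Lemma 1

**Step 1: Correctness.** Step 2 of the algorithm preserves $c\sim c'$ by construction. In step 3, any $g\in G$ with $gc=c'$ carries $c[a]$ to $c'[g(a)]$, so it also respects the new colors.

Colorings are only refined. Hence a permutation carrying the current $c$ to the current $c'$ does the same for all earlier pairs. At termination exactly one such permutation exists, and it lies in $G$.

**Step 2: Each round halves every class.** Let $D$ be a class at the end of a round, contained in the initial class $\{a_1,\dots,a_r\}$ with $r\ge2$. Let $D'\subseteq\{b_1,\dots,b_r\}$ have the same color, so that $|D'|=|D|$.

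Suppose $|D|>r/2$. Then $|D|\ge2$, and some index $i$ has both $a_i\in D$ and $b_i\in D'$. These points received the same label in step 3. So some $g\in G$ carries $c$ to $c'$ and $a_i$ to $b_i$.

This $g$ also respects the earlier colorings, so the test of $(a_i,b_i)$ in step 2 succeeded. That test made $a_i$ a class by itself, contradicting $|D|\ge2$. There are therefore at most $\log m$ rounds, each with at most $4n$ queries.

**Step 3: Uniformity.** Name each new color by its first point on the side of $c$. Let $h\in G$ fix the original $c'$, and replace the random order by its image under $h$. Every query on the side of $c'$ is replaced by its image under $h$, which has the same label. The output $g$ is thus replaced by $hg$.

The output distribution is consequently invariant under the stabilizer of $c'$. This stabilizer acts transitively on $\{g\in G:gc=c'\}$, so the distribution is uniform. ∎

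### 7.4 Proof of Lemma 2

Let $c_0$ be constant and $c_i=c_0[1,\dots,i]$. Let $G_i$ and $H_i$ be the pointwise stabilizers of $1,\dots,i$. Write $\mathcal O_i$ for the orbit partition of $H_i$, and put $\mathcal O_{-1}=\{[n]\}$.

For $i=0,\dots,n$, whenever a part of $\mathcal O_{i-1}$ splits in $\mathcal O_i$, query $c_i[a]$ for one point $a$ in each piece. Accept if the labels within every split are distinct. The pieces are the non-root nodes of a tree with $n$ leaves in which every internal node branches. There are thus fewer than $2n$ queries.

If $H=G$, the test accepts. Conversely, suppose it accepts. Each $G_i$-orbit is a union of $H_i$-orbits and, by induction, lies within one part of $\mathcal O_{i-1}$. The distinct labels show that it is a single $H_i$-orbit. Therefore $|G_i:G_{i+1}|=|H_i:H_{i+1}|$ for all $i<n$, and $|G|=|H|$. ∎

### 7.5 Matching with shared tables

**Lemma 3.** *Let $n$ be sufficiently large and $1\le s\le\log^2n$. Suppose $c$ has at most $n/s$ classes with more than one point, each of size at most $2s$. After $O(n^{3/2})$ preliminary queries, one can sample a uniform element of $\{g\in G:gc=c'\}$, for any $c'\sim c$, with*

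$$O\left(\frac{n\log 2s}{\log n}+\frac{ns\log^2 2s}{\log^2 n}\right)$$

*queries. Both steps take polynomial time.*

*Proof.* Put $u=\lfloor\log n/(4\log 2s)\rfloor\ge1$, so that $(2s)^{2u}\le\sqrt n$. We divide the points of the nonsingleton classes into chunks $B_1,B_2,\dots$ of size at most $u$.

Let $c_j$ be $c$ with all points of the first $j$ chunks marked in a fixed order. These colorings do not depend on $c'$. Starting from $c'_0=c'$, we maintain $c'_j\sim c_j$. It suffices at step $j$ to find the restriction to $B_j$ of some $g\in G$ with $gc_{j-1}=c'_{j-1}$, since this determines $c'_j=gc_j$.

**Case 1: $2s\le u$.** Form chunks from $\lfloor u/(2s)\rfloor$ whole classes at a time. There are at most $\lceil4n/u\rceil$ chunks. A *numbering* of a chunk numbers the points of each class by $1,2,\dots$, and each chunk has at most $(2s)^u$ numberings. In advance, tabulate the labels of $c_{j-1}$ refined by each numbering of $B_j$.

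Given $c'_{j-1}$, number the corresponding classes and make one query. Some table entry has the same label. Matching points by class and number gives the required restriction. One sample costs $O(n/u)$ queries.

**Case 2: $2s>u$.** Divide each class $C$ into at most $\lceil2s/u\rceil$ chunks. For $B_j\subseteq C$, tabulate the labels of $c_{j-1}[\bar a]$ for all tuples $\bar a$ of at most $2u$ distinct points of $C$. This takes at most $2\sqrt n$ queries per chunk.

Let $C'$ be the class of $c'$ corresponding to $C$. Maintain initially empty tuples $\bar a$ from $B_j$ and $\bar b$ from $C'$ with

$$c_{j-1}[\bar a]\sim c'_{j-1}[\bar b].\tag{1}$$

Read $C'$ in at most $\lceil2s/u\rceil$ batches $\bar e$ of at most $u$ points. For each batch, query $c'_{j-1}[\bar b,\bar e]$ and find a table entry with the same label. Every subtuple of $(\bar b,\bar e)$ has the label of the corresponding subtuple of that entry, and this label is in the table.

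We can therefore process the batch without further queries. For each $e\in\bar e$ in turn, look for an unmatched $a\in B_j$ such that appending $(a,e)$ preserves (1). Append the first such pair, if there is one.

At the end, all of $B_j$ is matched. Otherwise take an unmatched $a$ and an element $g$ witnessing (1). The point $e=g(a)\in C'$ is unmatched. But $g$ shows that $(a,e)$ was available when $e$ was read, so $e$ would have been matched.

One sample costs at most $(n/s)\lceil2s/u\rceil^2=O(ns/u^2)$ queries.

In both cases there are at most $n$ tables, each of size $O(\sqrt n)$. List the points on the side of $c'$ in uniformly random order, and always use the first matching table entry. Step 3 of Section 7.3 then gives uniformity. ∎

Lemmas 1–3 apply equally to an induced group $G^{\mathcal P}$, whose degree is at most $n$.

### 7.6 Proof of Theorem 3

For the first bound, sample from $G$ by Lemma 1 and apply Lemma 2 after each sample. By (F2), the expected number of samples is $O(d+\log n)$, and each costs $O(n\log n)$ queries.

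We now give a second algorithm with expected cost $O(n^2/\log n)$, for sufficiently large $n$. Alternating the queries of the two algorithms attains the minimum.

**Step 1: Finding the blocks.** Let $H$ be generated by the uniform samples drawn so far. Call an $H$-orbit on $[n]^2$ *incomplete* if it is not a $G$-orbit. Its setwise stabilizer is a proper subgroup of $G$. A new sample therefore merges it with another incomplete orbit with probability at least $1/2$. The expected number of incomplete orbits shrinks by a factor $3/4$ per sample, so none remains after an expected $O(\log n)$ samples.

After each sample, make the following check, with $c_0$ constant. Query $c_0[a]$ for one point $a$ in each $H$-orbit $O$. Query $c_0[a,b]$ for one point $b$ in each $H_a$-orbit on $O\setminus\{a\}$. Stop if these at most $2n$ labels are distinct.

The check passes once no incomplete orbit remains. Whenever it passes, $G$ and $H$ have the same orbits $O$ and the same orbits on each $O\times O$. They then have the same block systems on each $O$. This step costs $O(n\log^2n)$ expected queries.

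Choose a maximal chain of block systems on each orbit. The orbits, blocks and points form a $G$-invariant forest. The children of an internal node divide it into at least two equal parts, and the node's stabilizer acts primitively on them.

For $s$ a power of two, let $\mathcal P_s$ be the partition into maximal nodes of size at most $s$, and put $K_s=G^{\mathcal P_s}$. Then $K_s$ is trivial for $s\ge n$, and $K_1=G$. The partition $\mathcal P_s$ arises from $\mathcal P_{2s}$ by splitting the nodes of size in $(s,2s]$ into their children. These nodes are disjoint, so there are at most $n/s$ of them.

**Step 2: The number of generators.** The kernel of $K_s\to K_{2s}$ is a subdirect product of its actions on the children of the split nodes. Each such action is a normal subgroup of a primitive group of degree at most $2s$. Composition length does not increase on passing to a normal subgroup, and it is subadditive for subdirect products. By (F3), the composition lengths satisfy

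$$\ell(K_s)\le\ell(K_{2s})+\frac{8n}{3s}\log 2s .$$

Summing over scales gives $\ell(K_s)=O((n/s)\log 2s)$. For $s\le n$ we also have $\log n=O((n/s)\log 2s)$. By (F2) and (F4), an expected $O((n/s)\log 2s)$ uniform samples generate $K_s$.

**Step 3: From $K_{2s}$ to $K_s$.** Suppose $K_{2s}$ is known. Let $c$ color each part of $\mathcal P_s$ by the part of $\mathcal P_{2s}$ containing it. Draw a uniform $h\in K_{2s}$, which needs no queries, and put $c'=h^{-1}\circ c$.

The elements of $K_s$ carrying $c$ to $c'$ are exactly the lifts of $h$. A uniform lift of a uniform $h$ is uniform in $K_s$. We find one by Lemma 1 if $s>\log^2n$, and by Lemma 3 otherwise.

Apply Lemma 2 after $1,2,4,\dots$ samples, and stop when it accepts. This at most doubles the number of samples. It adds an expected $O(n\log n)$ queries per stage.

**Step 4: The total cost.** With $s$ running over powers of two, the expected number of queries is at most a constant times

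$$n\log^2n+\sum_{s>\log^2n}\frac{n^2\log^2 2s}{s}+\sum_{s\le\log^2n}\left(n^{3/2}+\frac{n^2\log^2 2s}{s\log n}+\frac{n^2\log^3 2s}{\log^2n}\right).$$

The series $\sum_s(\log^2 2s)/s$ converges, so the middle term of the last sum contributes $O(n^2/\log n)$. All other terms together contribute $O(n^2(\log\log n)^4/\log^2n)$.

Every stage ends with a correct test, so the algorithm never errs. By (F1), its expected running time is polynomial. ∎

### 7.7 Proof of Corollary 1

Part (a) combines Theorems 1(a) and 3.

For (b), consider the ideal run in which every equivalence test is answered correctly. It depends only on $G$ and the algorithm's random choices, so it is independent of $z$. With probability at least $1-\delta/2$, it makes at most $2q/\delta$ queries. These form at most $2q^2/\delta^2$ pairs.

Put $\gamma=\delta^3/(8\kappa n^3q^2)$. By Theorem 2, all inequivalent pairs among them have values more than $\gamma$ apart, except with probability $\delta/2$. The errors are below $\gamma/4$. Declaring a tie when two answers differ by less than $\gamma/2$ therefore reproduces the ideal run.

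For (c), average enough repetitions that each answer has error below $\gamma/4$, except with probability $\delta/q$. The expected number of inaccurate answers along the ideal run is then at most $\delta$. Use the same threshold. ∎

### 7.8 Proof of Theorem 4

Put $m=\lfloor n/2\rfloor$. The group generated by $m$ disjoint transpositions has $N\ge2^{d(m-d)}=2^{\Omega(dn)}$ subgroups of rank $d$. Choose $G$ uniformly among them.

Give the $G$-orbits on $\Gamma$ independent uniform values $\xi_{Gv}\in[0,1]$. Let $\beta$ be a smooth radial bump of radius less than $1/(2n)$, with $\beta(0)=1$, and set

$$f(x)=\sum_{v\in\Gamma}\xi_{Gv}\,\beta(x-v).$$

This target is smooth and $G$-invariant, and it resolves $G$ almost surely. An evaluation anywhere reveals at most the value of one orbit.

Stop the algorithm after $T$ queries, where $T$ is four times its bound on the expected cost. It still succeeds with probability at least $1/4$. We may draw a list of uniform values in advance and assign them to orbits in the order in which the orbits are first seen.

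Fix this list and the algorithm's random choices. The $i$-th query meets either an earlier orbit or a new one, so there are at most $T!$ possible runs. Each is correct for at most one group. Hence $T!\ge N/4$, which gives $T=\Omega(dn/\log n)$.

With $O(\log n)$-bit answers there are $2^{O(T\log n)}$ runs. With comparisons there are at most $(2T)^T$. The same conclusion follows. ∎

### 7.9 Proof of Theorem 5

Choose $I$ uniformly among the $N=2^n-n-1$ possible sets. Every nonidentity element of $\mathbb Z_I$ has support exactly $I$, so these groups intersect pairwise trivially.

**Part (a).** We use the collision argument of Simon (1997). Give the orbits independent uniform values, as above, and consider the run in which every new point receives a new value. Each pair among its $T$ queries differs by a unique permutation, so it is equivalent under at most one $\mathbb Z_I$. For all other $I$, the true run equals this one. The success probability is at most $\big(\binom T2+1\big)/N$.

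**Part (b).** Let $\psi$ be a smooth bump of unit norm supported in $\{0<x_1<\dots<x_n<1\}$. Put

$$f_I=|I|^{-1/2}\sum_{g\in\mathbb Z_I}\psi\circ g,$$

and take noiseless labels. The translates of $\psi$ are orthonormal. So $\langle f_I,f_I\circ h\rangle$ is $1$ for $h\in\mathbb Z_I$ and $0$ otherwise. The best $H$-invariant model is the average over $H$, and its loss is $1-|H\cap\mathbb Z_I|/|H|$.

Compare this with the target $\psi$, whose loss is $1-1/|H|$. The differences $\Delta_I(H)=(|H\cap\mathbb Z_I|-1)/|H|$ are nonnegative and satisfy $\sum_I\Delta_I(H)\le1$.

Let $P_I$ and $P_0$ be the laws of $T$ pulls under $f_I$ and $\psi$. The chain rule gives $\sum_I\operatorname{KL}(P_0\|P_I)\le T/2$. By the Pinsker and Cauchy–Schwarz inequalities, the average success probability is at most $1/N+\sqrt{T/(4N)}$. ∎

### 7.10 Proof of Proposition 1

Let $L_i$ be the loss of the arm $S_{[n]\setminus\{i\}}$. If $i,j\in I$, the two arms are conjugate under $G$, so $L_i=L_j$.

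If $j\notin I$ and $i\ne j$, the invariant target $x_j$ has $L_j<L_i$. Thus $L_i-L_j$ is a nonzero continuous quadratic form on the invariant targets. Outside finitely many proper quadrics, the only tied losses are those indexed by $I$.

Now pull $\mathbb Z_I$, $D_I$ and $S_I$. The targets invariant under a group larger than $G$ form finitely many proper closed subspaces. Outside these, $G$ is the largest of the three groups whose loss equals that of $\mathbb Z_I$. ∎
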